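\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\X}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}\newcommand{\M}{\mathbf{M}}\newcommand{\W}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bR}{\mathbf{R}}\newcommand{\I}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\N}{\mathbf{N}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}\newcommand{\bxi}{\boldsymbol{\xi}}
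\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Recovering nonnegative matrix factorizations\\ from one-sided oblivious sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many data-oblivious measurements, taken on one side of a matrix, compressed nonnegative matrix factorization needs in order to return the matrix exactly.
The compressed problem is that of Chaudhry and Rebrova: it fits a Gaussian sketch and the column sums, with no sparsity or volume penalty.
We show that every matrix whose rank and nonnegative rank agree has a recovery threshold, given by a max--min formula.
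Suppose that the right factor is sufficiently scattered and that the components have disjoint or sparse random supports. Then the threshold equals, to leading order, the Donoho--Tanner threshold of a \emph{single} component, even if all columns of the data are nearly dense.
We also prove an error bound that is linear in the noise.
\end{abstract}
\maketitle

\section{Introduction}
Nonnegative matrix factorization (NMF) describes a dataset through a few nonnegative parts \cite{LS,Gillis}. For $\X\in\R^{m\times n}_+$ and a rank $r$, one looks for components $\bU\in\R_+^{m\times r}$ and weights $\V\in\R_+^{n\times r}$ attaining
\[
\min_{\bU,\V\ge0}\|\X-\bU\V^T\|_F^2 .
\]
If $\X$ is too large to keep, the factors have to be learned from a sketch. The simplest sketch is $\A\X$, where $\A\in\R^{k\times m}$ is drawn without looking at the data. It is also what a compressive sensor records.

Chaudhry and Rebrova \cite{CR} formulated compressed NMF problems whose solutions are provably good for the original data, and derived multiplicative updates for them. They obtain exact recovery from two-sided sketches and from one-sided data-adapted sketches. For one-sided oblivious sketches, their bounds contain the squared norm of the part of $\X$ orthogonal to the rows of $\A$. For Gaussian $\A$ this term has mean $(1-k/m)\|\X\|_F^2$, and they do not expect exact recovery in general. They also point out that nonnegativity enters their proofs only through feasibility \cite[Remark~4]{CR}.

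This leads us to ask: \emph{when does nonnegativity supply the part of the data that a one-sided oblivious sketch has not seen, and how many rows does the sketch then need?} We study the problem
\begin{equation}\label{eq:problem}
\tilde\bU,\tilde\V\in\argmin_{\bU,\V\ge0}\ \|\A(\X-\bU\V^T)\|_F^2+\sigma\|\one^T(\X-\bU\V^T)\|^2,\qquad\sigma>0 .
\end{equation}
This is the objective of \cite[Corollary~6]{CR} with the regularizer $\lambda\|\bU\V^T\|_F^2$ switched off. The second term was introduced there to keep the multiplicative updates nonnegative. We will see that it also makes exact recovery possible for $k\ll m$. We say that $\A$ \emph{recovers} $\X$ if every solution of \eqref{eq:problem} satisfies $\tilde\bU\tilde\V^T=\X$.

There is a natural lower bound on $k$. Let $\X=\bU_0\V_0^T$, and suppose that $\V_0$ is given to us. We would still have to decode each column of $\bU_0$ from its sketch and its sum. For a column with $\rho m$ nonzero entries this takes about $m\psi(\rho)$ rows, where
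\begin{equation}\label{eq:psi}
\psi(\rho):=\min_{\tau\ge0}\ \big[\rho(1+\tau^2)+(1-\rho)\,\E(g-\tau)_+^2\big],\qquad g\sim N(0,1),
\end{equation}
is the Donoho--Tanner threshold for nonnegative vectors \cite{DT05,Stojnic}. For example, $\psi(0.01)\approx0.052$, and $\psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$. In \eqref{eq:problem} the weights are unknown, the competing factors may be dense, and the columns of $\X$ may have almost no zeros. Our main finding is that, for two standard models of components, none of this costs additional rows to leading order.

\subsection{Contributions and outline}
\emph{In Section~\ref{sec:threshold}}, we attach a number $k_*(\X)$ to every matrix of rank and nonnegative rank $r$. Theorem~\ref{thm:threshold} shows that recovery succeeds above $k_*(\X)$ and fails below it. The transition is sharp whenever $r\log m=o(k_*(\X))$.

\emph{In Section~\ref{sec:single}}, we compute the threshold when $\V_0$ satisfies the first of the two usual ``sufficiently scattered'' conditions. We obtain
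\begin{align*}
\text{(I)}\quad &k_*(\X)=(1+o(1))\,m\psi(s/m)&&\text{for disjoint supports of largest size $s\to\infty$ (Theorem~\ref{thm:disjoint}),}\\
\text{(II)}\quad &k_*(\X)=(1+o(1))\,m\psi(\rho)&&\text{for random supports of density $\rho\le1/20$ (Theorem~\ref{thm:random}).}
\end{align*}
Neither value depends on $r$ or $n$. In (II), the rank may grow almost linearly with $m$, so that every row is shared by many components.

\emph{In Section~\ref{sec:stable}}, we show that a small compressed residual forces a proportionally small error on the full matrix (Theorem~\ref{thm:stable}). The bound has no term for the unseen part of the data.

\emph{In Section~\ref{sec:examples}}, we show by examples that the column sums, the scattering and a bound on the density cannot be dropped. \emph{Section~\ref{sec:future}} lists open questions. Like the recovery theorems of \cite{CR}, our results concern optimal or nearly optimal solutions. We do not claim that a particular iteration finds them.

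\section{Related work on one-sided compression}
Scalable NMF methods commonly adapt the sketch to the range of the data or use sketches on both sides \cite{TS,CR}. The closest work on one-sided oblivious sketches is by Sharan, Tai, Bailis and Valiant \cite{STBV}. They take random $s$-sparse components and a sparse binary sketch with $\Omega((r+s)\log m)$ rows. They prove that the true factorization of the sketch is its \emph{sparsest} one, and then decode each component by sparse recovery. They need only full rank from $\V_0$, but their bound gives no compression when $s$ is proportional to $m$. \emph{We use no sparsity criterion, and we find the exact constant together with a converse.}

Uniqueness of uncompressed NMF was studied by Donoho and Stodden \cite{DS}. Huang, Sidiropoulos and Swami \cite{HSS} proved it when both factors are sufficiently scattered, and Lemma~\ref{lem:reduction} adapts their argument. Their theorem does not apply to $\A\X$, whose left factor has mixed signs. Minimum-volume criteria need only one scattered factor \cite{Lin,FHS}. One could therefore identify $\V_0$ from the sketch by volume minimization and then decode the components one at a time, at the Donoho--Tanner threshold. Such a decoder selects one factorization among those that fit the sketch. \emph{We show that, with the same number of rows, no other nonnegative factorization fits.} Robustness of minimum-volume NMF was recently proved in \cite{BGS}, with an error of the order of the square root of the noise under an expanded scattering condition. Our linear bound concerns a different estimator and uses nonnegativity of both factors.

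For one vector, it is well known that nonnegativity and a row of ones can replace $\ell_1$ minimization \cite{BEZ,DT10}. Our probabilistic tools come from the theory of phase transitions in convex programs \cite{Gordon,Stojnic,ALMT}. The new difficulty is that \eqref{eq:problem} is not convex, and a continuum of cones has to be avoided. Most of these cones belong to dense vectors of mixed signs.

\subsection{Notation}
Bold letters stand for matrices and vectors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col$ for the column space, $\be_j$ for coordinate vectors, and $\Delta$ for the probability simplex in $\R^m$. Inequalities, minima and the parts $x_\pm=\max(\pm x,0)$ act entrywise. The letter $C$ denotes absolute constants, and $m\ge r\ge2$.

The matrix $\A$ has independent $N(0,1/k)$ entries and is independent of the data. We append the row $\sqrt\sigma\,\one^T$ to $\A$ to get $\B$, so the objective in \eqref{eq:problem} is $\|\B(\X-\bU\V^T)\|_F^2$. Let $\bg$ be a standard Gaussian vector. The Gaussian width of a set is $w(S)=\E\sup_{\ba\in S}\langle\bg,\ba\rangle$, with $w(\emptyset)=0$. The statistical dimension $\delta(D)$ of a closed convex cone $D$ is the expected squared norm of the projection of $\bg$ onto $D$. If $S$ is the set of unit vectors of $D$, then by \cite[Proposition~10.2]{ALMT}
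\begin{equation}\label{eq:wd}
w(S)^2\le\delta(D)\le w(S)^2+1 .
\end{equation}

\section{The recovery threshold of a given matrix}\label{sec:threshold}
For $\bz\in\R^m$, not necessarily nonnegative, define a polyhedral cone and its statistical dimension by
\[
D(\bz):=\{\ba:\ \one^T\ba=0,\ \ba\le\mu\bz\text{ for some }\mu\ge0\},\qquad d(\bz):=\delta(D(\bz)).
\]
Both are unchanged by positive scaling of $\bz$. If $\one^T\bz=1$, then $D(\bz)=\{\mu(\bz-\bq):\mu\ge0,\ \bq\in\Delta\}$, and so
\begin{equation}\label{eq:confuse}
\ker\A\cap D(\bz)\ne\{\mathbf 0\}\iff\A\bq=\A\bz\ \text{ for some }\bq\in\Delta,\ \bq\ne\bz .
\end{equation}

\begin{definition}[Recovery threshold]
Let $\X=\bU_0\V_0^T$ have rank $r$, where $\bU_0\in\R_+^{m\times r}$ and $\V_0\in\R_+^{n\times r}$. An \emph{enclosing simplex} is a real matrix $\Z=[\bz_1,\dots,\bz_r]$ such that $\one^T\Z=\one^T$ and $\X=\Z\V^T$ for some $\V\ge0$. Put
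\[
\kappa(\Z):=\begin{cases}\max_j d(\bz_j)&\text{if }\Z\ge0,\\ \min\{d(\bz_j):\ \bz_j\not\ge0\}&\text{otherwise,}\end{cases}
\qquad k_*(\X):=\sup_{\Z}\kappa(\Z).
\]
\end{definition}

The two cases correspond to two kinds of failure. A nonnegative simplex gives a false solution as soon as one vertex cannot be decoded. Any other simplex gives one when the sketch makes all of its infeasible vertices look feasible.

\begin{theorem}[Phase transition]\label{thm:threshold}
Let $\X$ be as above and let $\sigma,\omega>0$.
\begin{itemize}
\item[(a)] If $\sqrt k\ge\sqrt{k_*(\X)}+C\sqrt{r\log m}+\omega$, then $\A$ recovers $\X$ with probability at least $1-e^{-\omega^2/2}$.
\item[(b)] If $\sqrt k\le\sqrt{k_*(\X)}-2-\omega$, then $\A$ recovers $\X$ with probability at most $re^{-\omega^2/2}$.
\end{itemize}
\end{theorem}

The proof needs two ingredients. The first is classical.

\begin{theorem}[``Escape through a mesh'' and its converse, \cite{Gordon}]\label{thm:gordon}
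Let $\omega>0$. Each of the following statements holds with probability at least $1-e^{-\omega^2/2}$.
\begin{itemize}
\item[(a)] For a fixed set $S$ of unit vectors, $\sqrt k\,\|\A\ba\|\ge\sqrt k-1-w(S)-\omega$ for all $\ba\in S$.
\item[(b)] For a fixed closed convex cone $D$ with $\sqrt k\le\sqrt{\delta(D)}-1-\omega$, we have $\ker\A\cap D\ne\{\mathbf 0\}$.
\end{itemize}
\end{theorem}

We recall how (b) follows from Gordon's min--max inequality. It is clear if $D$ is a subspace. Otherwise, let $S$ be the set of unit vectors of $D$. If $\ker\A\cap D=\{\mathbf 0\}$, separation gives $\min_{\|\by\|=1}\max_{\ba\in S}\langle\by,\sqrt k\A\ba\rangle\le0$. This min--max is a $1$-Lipschitz function of $\sqrt k\A$. By Gordon's inequality and \eqref{eq:wd}, its mean is at least $w(S)-\sqrt k\ge\omega$, so Gaussian concentration applies.

The second ingredient handles all cones $D(\bz)$ from one subspace together. These cones do not vary continuously with $\bz$, so we use their pieces
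\[
K(\bz):=\{\ba:\ \one^T\ba=0,\ \ba\le\bz,\ \|\ba\|\le1\}.
\]
Every unit vector of $D(\bz)$ lies in $K(\mu\bz)$ for some $\mu>0$, and $w(K(\bz))\le\sqrt{d(\bz)}$.

\begin{lemma}\label{lem:net}
Let $\cZ$ be a nonempty subset of a subspace of $\R^m$ of dimension $l\ge1$, closed under positive scaling. Then
\[
w\Big(\bigcup_{\bz\in\cZ}K(\bz)\Big)\le\sup_{\bz\in\cZ}w(K(\bz))+C\sqrt{l\log m}.
\]
\end{lemma}
\begin{proof}
Consider those $\bz\in\cZ$ for which $K(\bz)\neq\emptyset$, and put $\bar\bz=\min(\bz,\one)$. Every $\ba\in K(\bz)$ satisfies $\ba\le\bar\bz$, so $\bar\bz\in[-1,1]^m$ and $\one^T\bar\bz\ge0$. An arrangement of $m$ hyperplanes in $\R^l$ has at most $(m+1)^l$ cells, so the set $\{i:z_i>1\}$ takes at most that many values. For each value, the vectors $\bar\bz$ lie in one affine subspace of dimension at most $l$. Let $\eta=m^{-1/2}$. By the volume bound, we can choose at most $(m+1)^l(1+4m/\eta)^l$ of the vectors under consideration so that their truncations form an $\eta$-net of all the $\bar\bz$ in the $\ell_1$ norm.

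Let $\ba\in K(\bz)$, and let $\bz'$ be a chosen vector with $\|\bar\bz-\bar\bz'\|_1\le\eta$. The vector $\bb=\min(\ba,\bar\bz')$ satisfies
\[
\|\ba-\bb\|_1\le\eta,\qquad-\eta\le\one^T\bb\le0\le\one^T\bar\bz' .
\]
So the segment from $\bb$ to $\bar\bz'$ contains a point $\ba'$ with $\one^T\ba'=0$ and $\|\ba'-\bb\|_1=-\one^T\bb\le\eta$. Then $\ba'/(1+2\eta)$ lies in $K(\bz'/(1+2\eta))$, within distance $4\eta$ of $\ba$.

Thus the union lies within distance $4\eta$ of the union of $N\le m^{Cl}$ of its members. Their support functions are $1$-Lipschitz. By Gaussian concentration, its width exceeds the largest of their widths by at most $\sqrt{2\log N}+4\eta\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The optimal value in \eqref{eq:problem} is zero.

(a) Let $\cZ=\{\bz\in\col\X:\ d(\bz)\le k_*(\X)\}$. By Lemma~\ref{lem:net} and Theorem~\ref{thm:gordon}(a), with the stated probability
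\begin{equation}\label{eq:escape}
\ker\A\cap D(\bz)=\{\mathbf 0\}\quad\text{for all }\bz\in\cZ .
\end{equation}
Since $k\ge r$, almost surely $\B\X$ has rank $r$, and hence the same row space as $\X$. Let $\B\tilde\bU\tilde\V^T=\B\X$ with $\tilde\bU,\tilde\V\ge0$. Both factors have rank $r$, so we can rescale them to put the columns $\bq_j$ of $\tilde\bU$ in $\Delta$. The row spaces of $\tilde\V^T$ and $\X$ coincide. Hence $\X=\Z\tilde\V^T$ for some $\Z$, and $\B\Z=\B\tilde\bU$. The last row of this identity shows that $\Z$ is an enclosing simplex, so $\kappa(\Z)\le k_*(\X)$.

By \eqref{eq:confuse} and \eqref{eq:escape}, $\bz_j=\bq_j$ whenever $\bz_j\in\cZ$. If $\Z\not\ge0$, then some $\bz_j\not\ge0$ lies in $\cZ$, a contradiction. So $\Z\ge0$, all of its columns lie in $\cZ$, and $\tilde\bU=\Z$.

(b) Choose an enclosing simplex with $\X=\Z\V^T$ and $\sqrt{\kappa(\Z)}\ge\sqrt{k_*(\X)}-1$. If $\Z\ge0$, select a column with the largest $d(\bz_j)$. Otherwise, select all columns that have a negative entry. By Theorem~\ref{thm:gordon}(b) and \eqref{eq:confuse}, with probability at least $1-re^{-\omega^2/2}$ each selected column can be replaced by a different vector of $\Delta$ with the same sketch. This gives $\Q\ge0$ with $\B\Q=\B\Z$ and $\Q\ne\Z$. The pair $\Q,\V$ solves \eqref{eq:problem}, and $\Q\V^T\ne\X$ because $\V$ has rank $r$.
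\end{proof}

\section{Recovery at the threshold of a single component}\label{sec:single}

\subsection{Scattered weights}
Put $\Gamma(\bt):=\|\bt\|-\one^T\bt$ and $\cT:=\{\bt\in\R^r:\Gamma(\bt)\ge0\}$.

\begin{definition}[Scattered matrices]
A nonnegative matrix $\M$ with $r$ columns is \emph{scattered} if $\M\bt\ge0$ implies $\Gamma(\bt)\le0$. It is \emph{strictly scattered} if the only $\bt\in\cT$ with $\M\bt\ge0$ are nonnegative multiples of coordinate vectors.
\end{definition}

By duality, $\M$ is scattered when the cone of its rows contains $\mathcal C=\{\bc:\one^T\bc\ge\sqrt{r-1}\|\bc\|\}$, the circular cone inscribed in $\R_+^r$. The two notions are the conditions SSC1 and SSC of \cite[Chapter~4]{Gillis}. Separable matrices satisfy both. A scattered matrix has rank $r$, since $\Gamma(\bt)+\Gamma(-\bt)=2\|\bt\|$.

\begin{lemma}\label{lem:reduction}
If $\bU_0$ and $\V_0$ are scattered and $\X=\bU_0\V_0^T$, then
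\[
\max_jd(\bU_0\be_j)\ \le\ k_*(\X)\ \le\ d_*(\bU_0):=\sup_{\bt\in\cT}d(\bU_0\bt).
\]
If $\bU_0$ is strictly scattered, the rank-$r$ NMF of $\X$ is also unique up to permutation and scaling.
\end{lemma}
\begin{proof}
For the lower bound, normalize the columns of $\bU_0$ to get an enclosing simplex. Any enclosing simplex has the form $\Z=\bU_0\bT$ with $\bT^{-1}\V_0^T\ge0$. Let $\bt_j$ be the columns of $\bT$ and $\bw_j$ the rows of $\bT^{-1}$. Since $\V_0$ is scattered, $\one^T\bw_j\ge\|\bw_j\|>0$. Therefore
\[
\sum_j(\one^T\bw_j)(\one^T\bt_j)=\one^T\bT\bT^{-1}\one=r=\sum_j\langle\bw_j,\bt_j\rangle\le\sum_j(\one^T\bw_j)\|\bt_j\| ,
\]
that is, $\sum_j(\one^T\bw_j)\Gamma(\bt_j)\ge0$. If some $\Gamma(\bt_j)>0$, then $\bz_j\not\ge0$ and $\kappa(\Z)\le d(\bz_j)\le d_*(\bU_0)$. Otherwise all $\Gamma(\bt_j)$ vanish, and again $\kappa(\Z)\le d_*(\bU_0)$. A nonnegative $\Z$ falls in the second case. There, strict scattering makes $\bT$ a scaled permutation matrix.
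\end{proof}

It remains to show that no mixture $\bU_0\bt$ with $\bt\in\cT$ is much harder than a single component. Let $\phi(x):=\E(g+x)_+^2$ and $\ell(\tau):=\E(g-\tau)_+$. For $0<\rho<1$, the minimizer $\tau=\tau_\rho$ in \eqref{eq:psi} is positive and satisfies
\begin{equation}\label{eq:tau}
\rho\tau=(1-\rho)\ell(\tau),\qquad\psi(\rho)=1+\tau^2-(1-\rho)\phi(\tau).
\end{equation}
Part (a) of the next lemma is a finite-size form of the known threshold for one vector.

\begin{lemma}\label{lem:single}
(a) If $\bz\ge0$ has $s$ nonzero entries, $0<s<m$, then $m\psi(s/m)-3\le d(\bz)\le m\psi(s/m)$.

(b) Let $\bz\in\R^m$, $0<\rho<1$, $\tau=\tau_\rho$ and $\eps\ge0$. Suppose that
\begin{equation}\label{eq:criterion}
\frac1m\sum_{i=1}^m\phi(\tau-\mu z_i)\ge(1-\rho)\phi(\tau)-\eps\qquad\text{for all }\mu>0 .
\end{equation}
Then $\sqrt{d(\bz)}\le\sqrt{m(\psi(\rho)+\eps)}+C\sqrt{\log m}$.
\end{lemma}
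\begin{proof}
(a) The squared norm of the projection of $\bg$ onto $D(\bz)$ is its squared distance to the polar cone. This equals $\min_{x\in\R}F(x)$, where
\[
F(x)=\sum_{z_i>0}(g_i+x)^2+\sum_{z_i=0}(g_i+x)_-^2 .
\]
At $\tau=\tau_{s/m}$ we have $\E F(\tau)=m\psi(s/m)$ and $\E F'(\tau)=0$. Strong convexity gives $F(\tau)\ge\min F\ge F(\tau)-F'(\tau)^2/(4s)$. Gaussian integration by parts gives $\tau\phi(-\tau)\le\E g(g-\tau)_+^2=2\ell(\tau)$. Together with \eqref{eq:tau}, this yields $\E F'(\tau)^2\le4s+4(m-s)\phi(-\tau)\le12s$.

(b) Put $R^2=m(\psi(\rho)+\eps)$ and $\bg'=\bg+\tau\one$. For $\ba\in K(\mu\bz)$,
\[
2R\langle\bg,\ba\rangle-R^2\le2\langle\bg',R\ba\rangle-\|R\ba\|^2=\|\bg'\|^2-\|\bg'-R\ba\|^2\le\|\bg'\|^2-\|(\bg'-R\mu\bz)_+\|^2 .
\]
By \eqref{eq:tau} and \eqref{eq:criterion}, the right side has mean at most $R^2$. So $w(K(\mu\bz))\le R$ for all $\mu>0$. Apply Lemma~\ref{lem:net} to the ray through $\bz$, and then \eqref{eq:wd}.
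\end{proof}

We verify \eqref{eq:criterion} by choosing a good $y$ in the elementary inequality
\begin{equation}\label{eq:tangent}
x_+^2\ge2xy-y^2\qquad(x\in\R,\ y\ge0).
\end{equation}

\subsection{Components with disjoint supports}
\begin{theorem}[Disjoint supports]\label{thm:disjoint}
Let the columns of $\bU_0\ge0$ have unit sums and disjoint supports, the largest of size $s$. Let $\V_0$ be scattered. Then $\bU_0$ is strictly scattered, and $\X=\bU_0\V_0^T$ satisfies
\[
m\psi(s/m)-3\le k_*(\X)\le d_*(\bU_0)\le\Big(\sqrt{m\psi(s/m)}+C\sqrt{\log m}\Big)^2 .
\]
\end{theorem}
Since $m\psi(s/m)$ has order $s\log(em/s)$, the two sides agree to leading order as $s\to\infty$.
\begin{proof}
If $\bU_0\bt\ge0$, then $\bt\ge0$. A nonnegative vector in $\cT$ has at most one nonzero entry, so $\bU_0$ is strictly scattered.

Let $\bt\in\cT$ be nonzero and $\bz=\bU_0\bt$. Set $h_i=1-t_j/\|\bt\|$ on the support of the $j$th column, and $h_i=1$ outside all supports. Then
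\[
\bh\ge0,\qquad\langle\bh,\bz\rangle=-\Gamma(\bt)\le0,\qquad\|\one-\bh\|^2\le s .
\]
Apply \eqref{eq:tangent} with $x=g+\tau-z_i$ and $y=h_i(g+\tau)_+$. Taking expectations and summing, we get
\[
\sum_i\phi(\tau-z_i)\ge\phi(\tau)\sum_i(2h_i-h_i^2)-2\langle\bh,\bz\rangle\,\E(g+\tau)_+\ge(m-s)\phi(\tau).
\]
As $\cT$ is closed under positive scaling, \eqref{eq:criterion} holds with $\rho=s/m$ and $\eps=0$. Lemmas~\ref{lem:reduction} and~\ref{lem:single} finish the proof.
\end{proof}

\subsection{Components with random supports}
\begin{theorem}[Random supports]\label{thm:random}
Fix a random variable $\xi\ge0$ with $\E\xi^4<\infty$ and $\Prob(\xi>0)=\rho\in(0,1/20]$. Let the entries of $\bU_0$ be independent copies of $\xi$, and let $m\to\infty$ with $r=o(m)$. For each $\eps>0$, with probability tending to one, $\bU_0$ is strictly scattered and
\[
(\psi(\rho)-\eps)m\le k_*(\bU_0\V_0^T)\le d_*(\bU_0)\le(\psi(\rho)+\eps)m\qquad\text{for all scattered }\V_0 .
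\]
\end{theorem}

Combining this with Theorem~\ref{thm:threshold} and Lemma~\ref{lem:reduction} gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:random}, let $r=o(m/\log m)$ and let $\V_0$ be scattered. If $\liminf k/m>\psi(\rho)$, then with probability tending to one, $\bU_0,\V_0$ is the only solution of \eqref{eq:problem} up to permutation and scaling. If $\limsup k/m<\psi(\rho)$, then with probability tending to one, $\A$ does not recover $\X=\bU_0\V_0^T$.
\end{corollary}

We prove the theorem first for the distribution of a row, and then for the sample. We may assume $\E\xi=1$. Let $\bxi\in\R^r$ be distributed as a row of $\bU_0$, and put $p=\rho/(1-\rho)$. Let $\zeta_j=1$ if $\xi_j>0$, and $\zeta_j=-p$ otherwise. The role of $\bh$ is now played by the Riesz products
\[
h_{\bal}:=\prod_{j=1}^r(1-\alpha_j\zeta_j),\qquad\bal\in[-2,1]^r .
\]
Since $\E\zeta_j=0$, $\E\zeta_j^2=p$ and $\E\zeta_j\xi_j=1$, for every $\rho\le1/3$ we have
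\begin{equation}\label{eq:riesz}
h_{\bal}\ge0,\qquad\E h_{\bal}=1,\qquad\E h_{\bal}\xi_j=1-\alpha_j,\qquad\E h_{\bal}^2=\prod_j(1+p\alpha_j^2).
\end{equation}
The direct choice $\bal=\bt/\|\bt\|$ gives a second moment as large as $e^p$, while the exact threshold requires $1+p$. We make up the difference by letting $\bal$ depend on the Gaussian variable.

\begin{lemma}\label{lem:population}
If $\rho\le1/20$, $\tau=\tau_\rho$ and $\bt\in\cT$, then $\E\,\phi(\tau-\langle\bxi,\bt\rangle)\ge(1-\rho)\phi(\tau)$.
\end{lemma}
\begin{proof}
Let $G=g+\tau$ be independent of $\bxi$, and write $\E_*Y:=\E[G_+^2Y]/\phi(\tau)$.

\medskip\noindent\textbf{Step 1: A sign that is balanced under $G_+$ and biased under $G_+^2$.}
Choose $b$ so that $\iota:=\operatorname{sign}(b-G)$ satisfies $\E[G_+\iota]=0$. Then
\[
\nu:=-\E_*\iota=\E\big[G_+|G-b|\big]/\phi(\tau).
\]
We claim that $\nu^2\ge3p/4$. By \eqref{eq:tau}, $p=\ell(\tau)/\tau$, which decreases in $\tau$. Since $p\le1/19$ and $\ell(1.15)=0.06210\ldots>1.15/19$, we have $\tau\ge1.15$. The function $x\ell(x)$ has derivative $\ell(x)-x\Prob(g>x)$. This is nonpositive for $x\ge1$, because $x\ell(x)\le\E g(g-x)_+=\Prob(g>x)$. Hence
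\[
\tau^2p=\tau\ell(\tau)\le1.15\,\ell(1.15)\le0.0715 .
\]
Let $\varphi$ be the standard normal density. The measure $x_+\varphi(x-\tau)\,dx$ has mass at least $\tau$, and its density is at most $\tau\varphi(0)+\varphi(1)\le0.4\tau+0.242$. A measure of mass $M$ with density at most $H$ has first absolute moment at least $M^2/(4H)$ about any point. As $\phi(\tau)\le1+\tau^2$, we obtain
\[
\tau\nu\ge\frac1{4(0.4+0.242/\tau)(1+\tau^{-2})}\ge0.233 .
\]
The claim follows from $0.233^2>\frac34\cdot0.0715$. We set $\eta:=\sqrt{3p/4}$, so that $\eta\le\min(\nu,1/5)$.

\medskip\noindent\textbf{Step 2: The test variable.}
We may assume $\bt\ne\mathbf 0$. Put $\theta_j=t_j/\|\bt\|$ and
\[
\alpha_j:=\theta_j+\eta\,\iota\,\theta_j(1-\theta_j^2)\in[-1,1],\qquad Y:=G_+h_{\bal}\ge0 .
\]
Conditioning on $G$, and using \eqref{eq:riesz} and $\E[G_+\iota]=0$, we get
\begin{equation}\label{eq:Y}
\E[YG]=\phi(\tau),\qquad\E[Y\langle\bxi,\bt\rangle]=-\Gamma(\bt)\,\E G_+\le0,\qquad\E Y^2=\phi(\tau)\,\E_*\prod_j(1+p\alpha_j^2).
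\end{equation}

\medskip\noindent\textbf{Step 3: The second moment.}
Let $\Lambda=1-\sum_j\theta_j^4$. Then
\[
\sum_j\alpha_j^2\le1+\Lambda(2\eta\iota+\eta^2),\qquad p\alpha_j^2\le q\theta_j^2,\quad\text{where }q:=p(1+\eta\iota_+)^2\le0.08 .
\]
The elementary symmetric polynomials $S_l$ of $\theta_1^2,\dots,\theta_r^2$ satisfy $S_1=1$, $S_2=\Lambda/2$ and $lS_l\le S_1S_{l-1}$. So $S_l\le\Lambda/l!$ for $l\ge2$, and
\[
\prod_j(1+p\alpha_j^2)\le1+p+\Lambda\big[p(2\eta\iota+\eta^2)+e^q-1-q\big].
\]
We have $\E_*(2\eta\iota+\eta^2)\le-\eta^2=-3p/4$ and $e^q-1-q\le0.52q^2$. Moreover, $\E_*\iota_+=(1-\nu)/2\le(1-\eta)/2$, so
\[
\E_*q^2\le p^2\Big[1+\frac{1-\eta}2\big((1+\eta)^4-1\big)\Big]\le1.43p^2 ,
\]
where we used that the last bracket increases on $[0,1/5]$. Since $0.52\cdot1.43<3/4$, we conclude that $\E Y^2\le(1+p)\phi(\tau)=\phi(\tau)/(1-\rho)$.

Finally, apply \eqref{eq:tangent} with $x=G-\langle\bxi,\bt\rangle$ and $y=(1-\rho)Y$. By \eqref{eq:Y},
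\[
\E\,\phi(\tau-\langle\bxi,\bt\rangle)\ge2(1-\rho)\phi(\tau)-(1-\rho)^2\E Y^2\ge(1-\rho)\phi(\tau).\qedhere
\]
\end{proof}

The next lemma lets us pass to the sample uniformly in $\bt$. This includes $\bt$ near the coordinate axes, where $\bU_0\bt$ is almost nonnegative.

\begin{lemma}\label{lem:moments}
Let $\rho\le1/3$, $\bt\in\cT$, $z=\langle\bxi,\bt\rangle$ and $v=\E z_-^2$. Then $\Gamma(\bt)\le9\sqrt v$ and $\E z_-^4\le C_\xi v^2$, where $C_\xi$ depends only on the law of $\xi$. Moreover, $v>0$ unless $\bt$ is a nonnegative multiple of a coordinate vector.
\end{lemma}
\begin{proof}
Let $t_1$ be the largest entry of $\bt$. Put $a=(t_1)_+$ and $\bt'=\bt-a\be_1$, so that $\|\bt\|^2=a^2+\|\bt'\|^2$. We may assume $\bt'\ne\mathbf 0$. If $\bal\le\one$ and $\|\bal\|\le2$, then \eqref{eq:riesz} and the Cauchy--Schwarz inequality give
\[
\langle\bal-\one,\bt\rangle=-\E h_{\bal}z\le e^{2p}\sqrt v\le3\sqrt v .
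\]
If $a\le\|\bt\|/2$, take $\bal=2\bt/\|\bt\|$, which makes the left side $\|\bt\|+\Gamma(\bt)$. Otherwise take $\bal=\be_1+\bt'/\|\bt'\|$, which makes it
\[
a+\|\bt'\|-\|\bt\|+\Gamma(\bt)=\frac{2a\|\bt'\|}{a+\|\bt'\|+\|\bt\|}+\Gamma(\bt)\ge\frac{\|\bt'\|}3+\Gamma(\bt).
\]
In both cases $\|\bt'\|+\Gamma(\bt)\le9\sqrt v$. On the other hand, $\one^T\bt'=\|\bt\|-a-\Gamma(\bt)\ge-\Gamma(\bt)$, so
\[
z\ge\langle\bxi,\bt'\rangle\ge\langle\bxi-\one,\bt'\rangle-\Gamma(\bt).
\]
The fourth-moment bound follows from $\E\langle\bxi-\one,\bt'\rangle^4\le3\|\bt'\|^4\,\E(\xi-1)^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\eps_m$ be the largest absolute difference, over affine half-spaces $H\subset\R^r$, between $\Prob(\bxi\in H)$ and the fraction of rows of $\bU_0$ in $H$. Half-spaces have VC dimension $r+1$, so $\E\eps_m\le C\sqrt{r/m}\to0$ \cite[Section~8.3]{Vershynin}.

Let $\bt\in\cT$, and let $z,v$ be as in Lemma~\ref{lem:moments}. The Paley--Zygmund inequality gives
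\begin{equation}\label{eq:PZ}
\Prob(z_-^2\ge v/2)\ge c_\xi>0 .
\end{equation}
If $\eps_m<c_\xi$, then $\bU_0\bt$ has a negative entry whenever $v>0$. In that case $\bU_0$ is strictly scattered.

Let $\tau=\tau_\rho$ and $f(x)=\phi(\tau-x)$. This function is decreasing, and $x_-^2\le f(x)\le1+(\tau+x_-)^2$. Integrating over its level sets, for every $M>0$ we get
\[
\frac1m\sum_if\big((\bU_0\bt)_i\big)\ge\E\min(f(z),M)-M\eps_m .
\]
Put $v_0=2\phi(\tau)/c_\xi$ and take $M\ge v_0$. If $v\ge v_0$, then \eqref{eq:PZ} gives $\E\min(f(z),M)\ge\phi(\tau)$. If $v<v_0$, then $\E f(z)^2\le C'_\xi$ by Lemma~\ref{lem:moments}, and Lemma~\ref{lem:population} gives
\[
\E\min(f(z),M)\ge\E f(z)-C'_\xi/M\ge(1-\rho)\phi(\tau)-C'_\xi/M .
\]
Fix $M$ so large that $C'_\xi/M\le\eps/4$. With probability tending to one, $M\eps_m\le\eps/4$. Then \eqref{eq:criterion} holds with $\eps/2$ for all vectors $\bU_0\bt$ with $\bt\in\cT$, and Lemma~\ref{lem:single}(b) bounds $d_*(\bU_0)$.

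The density of the first column of $\bU_0$ tends to $\rho$ in probability, and the concave function $\psi$ is continuous at $\rho$. Lemmas~\ref{lem:reduction} and~\ref{lem:single}(a) now give the remaining inequalities.
\end{proof}

\begin{remark}[Denser components]
Taking $\eta=0$ in Step~2 gives $\E\phi(\tau-\langle\bxi,\bt\rangle)\ge e^{-p}\phi(\tau)$ for all $\tau$ and all $\rho\le1/3$. The same proof then places $k_*(\X)/m$ asymptotically between $\psi(\rho)$ and $\psi(1-e^{-\rho/(1-\rho)})$. For $\rho=0.1$, the second argument is less than $0.106$.
\end{remark}

\section{Approximately factorizable data}\label{sec:stable}
For a scattered matrix $\M$, let $\beta(\M)$ be the least constant such that
\[
\Gamma(\bt)\le\beta(\M)\,\|(\M\bt)_-\|\qquad\text{for all }\bt\in\R^r .
\]
It is finite by Hoffman's error bound \cite{Hoffman}, because $\Gamma$ is Lipschitz and nonpositive on $\{\bt:\M\bt\ge0\}$. Choosing the sign of $\bt$ so that $\one^T\bt\le0$ shows that $\|\bt\|\le\beta(\M)\|\M\bt\|$. Thus $\chi(\M):=\beta(\M)\|\M\|\ge1$ serves as a condition number.

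\begin{theorem}[Stability]\label{thm:stable}
Let $\X_0=\bU_0\V_0^T$, where both factors are scattered and $\|\bU_0^T\one-\one\|\le1/2$. Let $\sigma\ge\|\bU_0\|^2$, $\omega>0$ and $0<\gamma<1$, and suppose that
\[
(1-\gamma)\sqrt k\ge\sqrt{d_*(\bU_0)}+C\sqrt{r\log m}+\omega .
\]
With probability at least $1-2e^{-\omega^2/2}$, the following holds for all $\bU\in\R_+^{m\times r}$ and $\V\in\R_+^{n\times r}$. If $\eps:=\|\B(\bU\V^T-\X_0)\|_F$ is at most $\gamma/(42\,r\beta(\bU_0)\beta(\V_0))$, then
\[
\|\bU\V^T-\X_0\|_F\le C\gamma^{-2}r^{5/2}\chi(\bU_0)\chi(\V_0)\,\eps .
\]
\end{theorem}

\begin{proof}
Write $L=\|\bU_0\|$, $\beta_U=\beta(\bU_0)$, $\beta_V=\beta(\V_0)$ and $H=7/\gamma$. Decreasing $\sigma$ decreases $\eps$, so we may assume $\sigma=L^2$. With the stated probability,
\[
\|\A\ba\|\ge\gamma\|\ba\|\ \text{ for all }\ba\in\bigcup_{\bt\in\cT}D(\bU_0\bt),\qquad\|\A\bU_0\|\le2L .
\]
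The first bound follows from Lemma~\ref{lem:net} and Theorem~\ref{thm:gordon}(a). The second is the usual norm bound for a $k\times r$ Gaussian matrix, and it implies $\|\B\bU_0\|\le3\sqrt rL$.

\medskip\noindent\textbf{Step 1: Vectors with nonzero sum.} We claim that
\begin{equation}\label{eq:lower}
\|\bU_0\bt-\bq\|\le H\|\B(\bU_0\bt-\bq)\|\qquad\text{for all }\bt\in\cT,\ \bq\ge0 .
\end{equation}
Write $\bt=(\one^T\bt)\one/r+b\by$, where $b\ge0$ and $\by\perp\one$ is a unit vector. Membership in $\cT$ is equivalent to $b\ge\sqrt{1-1/r}\,\one^T\bt$. Hence we stay in $\cT$ when we move from $\bt$ in the direction $-\one/r$, or in the direction $\bv=\one/r+\sqrt{1-1/r}\,\by$. Both $\one/r$ and $\bv$ have sum one and norm at most one, so their images under $\bU_0$ have sum at least $1/2$.

Put $\ba=\bU_0\bt-\bq$. By the above, there is $\bt'\in\cT$ with $\|\bt'-\bt\|\le2|\one^T\ba|$ such that $\bU_0\bt'-\bq$ has sum zero. This vector lies in $D(\bU_0\bt')$. Therefore $\gamma\|\ba\|\le\|\A\ba\|+6L|\one^T\ba|\le7\|\B\ba\|$, which is \eqref{eq:lower}. For $\bq=\mathbf 0$, the inequality holds for all $\bt$, since one of $\pm\bt$ lies in $\cT$.

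\medskip\noindent\textbf{Step 2: Aligning the factorizations.}
Put $\eta=H\beta_U\beta_V\eps\le1/(6r)$ and $\bE=\B(\bU\V^T-\X_0)$. Let $P$ be the orthogonal projection onto $\col\V$, and let $\V_1=P\V_0$. Since $\B\X_0(\I-P)=-\bE(\I-P)$, Step~1 gives
\[
\|\X_0(\I-P)\|_F\le H\eps,\qquad\|\V_0-\V_1\|\le\beta_UH\eps=\eta/\beta_V .
\]
So the least singular value of $\V_1$ is at least $1/(2\beta_V)$, and $\V=\V_1\W^T$ for an invertible $\W$. Rescale the columns of $\bU$ and $\V$, keeping their product, so that the rows $\bw_j$ of $\W$ are unit vectors. Let $\bT=\W^{-1}$ have columns $\bt_j$, and put $\bR=\bU-\bU_0\bT$. Then
\begin{equation}\label{eq:split}
\bU\V^T-\X_0=\bR\V^T-\X_0(\I-P),\qquad\|\B\bR\|_F\le2\beta_V\eps\|\bT\| ,
\end{equation}
where the inequality follows from $\B\bR\W\V_1^T=\bE P$.

\medskip\noindent\textbf{Step 3: The columns of $\bT$ are close to $\cT$.}
From $\V_1\bw_j\ge0$ we get $\Gamma(\bw_j)\le\eta$, so $1-\eta\le\one^T\bw_j\le\sqrt r$. Put $\Gamma_j=\Gamma(\bt_j)$. If $\Gamma_j\ge0$, then $\bU\ge0$ and \eqref{eq:lower} give $\Gamma_j\le\beta_U\|\bR\be_j\|\le\beta_UH\|\B\bR\be_j\|$. By \eqref{eq:split},
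\[
\sum_j(\one^T\bw_j)(\Gamma_j)_+\le2r\eta\|\bT\|.
\]
The identity $r=\one^T\bT\W\one=\sum_j(\one^T\bw_j)(\|\bt_j\|-\Gamma_j)$ now yields
\[
(1-\eta)\sum_j\big(\|\bt_j\|+(\Gamma_j)_-\big)\le r+2r\eta\|\bT\| .
\]
As $\|\bT\|\le\sum_j\|\bt_j\|$, this first gives $\|\bT\|\le2r$. As $\|\bt_j\|\ge\langle\bw_j,\bt_j\rangle=1$, it then gives $\sum_j(\Gamma_j)_-\le6r^2\eta$.

\medskip\noindent\textbf{Step 4: The error bound.}
The vector $\bt_j-4(\Gamma_j)_-\one/r$ lies in $\cT$, because $r-\sqrt r\ge r/4$. Applying \eqref{eq:lower} to it with $\bq=\bU\be_j$, we obtain
\[
\|\bR\be_j\|\le H\|\B\bR\be_j\|+16HL(\Gamma_j)_- .
\]
Hence $\|\bR\|_F\le CH^2r^2\chi(\bU_0)\beta_V\eps$. Since $\|\V\|\le\sqrt r\|\V_0\|$, the theorem follows from \eqref{eq:split}.
\end{proof}

\begin{remark}
We record how Theorem~\ref{thm:stable} is used.
\begin{itemize}
\item Let $\X=\X_0+\N$, and add the term $\lambda\|\bU\V^T\|_F^2$ of \cite{CR} to \eqref{eq:problem}, with $\lambda\ge0$. Any pair whose objective is at most that of $\bU_0,\V_0$ has $\eps\le2\|\B\N\|_F+\sqrt\lambda\|\X_0\|_F$. Here $\E\|\B\N\|_F^2=\|\N\|_F^2+\sigma\|\one^T\N\|^2$. So the error vanishes with the noise and the regularization, at a fixed ratio $k/m$.
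\item For disjoint components with equal sums and equal Euclidean norms, $\chi(\bU_0)\le1+\sqrt r$. This follows from $\Gamma(\bt)\le(1+\sqrt r)\|\bt_-\|$.
\item In Theorem~\ref{thm:random}, divide $\bU_0$ by $m\E\xi$. With probability tending to one, the condition on the column sums holds by Chebyshev's inequality, and $\chi(\bU_0)=O(\sqrt r)$ by Lemma~\ref{lem:moments} and \eqref{eq:PZ}.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Dense data can be recovered}
Let $r\ge3$. In the hyperplane $\one^T\bc=1$, take a polytope that contains $\{\|\bc\|^2\le1/(r-1)\}$ and lies in $\{\|\bc\|^2<1/(r-2)\}$. Let the rows of $\V_0$ be the vertices of its intersection with $\R_+^r$. Then $\V_0$ is scattered, and each of its rows has at most one zero.

Take disjoint components with unit sums and supports of size $m/r$. Every column of $\X$ has at least $(1-1/r)m$ nonzero entries, so decoding a column on its own takes at least about that many rows. For fixed $r$ and $m\to\infty$, problem \eqref{eq:problem} recovers all of $\X$ from a fraction $\psi(1/r)+o(1)$ of the rows. This fraction is about $2\log r/r$ for large $r$.

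\subsection{Effect of the column sums}
Let $\sigma=0$. If $\ker\A$ contains a nonzero nonnegative vector, adding it to a column of $\bU_0$ gives a false solution. Since $\delta(\R^m_+)=m/2$, Theorem~\ref{thm:gordon}(b) shows that recovery of any $\X$ needs $k\ge(1/2-o(1))m$. This is the same obstruction as for one vector \cite{DT10}.

\subsection{Effect of scattering}
Sparsity together with uniqueness of the NMF does not give the single-component threshold. Let $r\ge3$, and let $\bU_0$ be as in Theorem~\ref{thm:disjoint} with all supports of size $s$. For small $\eps>0$, let $\V_0$ have the rows
\[
(1-\eps)\frac{\one-\be_j}{r-1}+\eps\be_l,\qquad l\ne j .
\]
The NMF of $\X$ is unique. Indeed, any left factor is $\bU_0\bT$ with $\bT\ge0$ invertible, and the columns of $\bT$ generate the rows of $\V_0$. Each facet of $\R^r_+$ contains $r-1$ independent rows of $\V_0$, and hence $r-1$ columns of $\bT$. So $\bT$ is a scaled permutation matrix.

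Now put $b=(1+(r-2)\eps)/(r-1)$. The simplex $\{\bc:\one^T\bc=1,\ \bc\le b\one\}$ contains the rows of $\V_0$. Each of its vertices $\bt_j$ has a negative entry and tends to $(\one-\be_j)/(r-1)$ as $\eps\to0$. On the hyperplane $\one^T\bz=1$, the function
\[
d(\bz)=\E\sup_{\mu\ge0,\ \bq\in\Delta}\big[2\mu\langle\bg,\bz-\bq\rangle-\mu^2\|\bz-\bq\|^2\big]
\]
is lower semicontinuous by Fatou's lemma. So for small $\eps$, the enclosing simplex with vertices $\bU_0\bt_j$ shows that
\[
k_*(\X)\ge m\psi\big((r-1)s/m\big)-4 .
\]
This is the cost of decoding a column of $\X$ on its own.

\subsection{Effect of density}
Theorem~\ref{thm:random} is false for $\rho>1/2$. Let $\xi$ take the values $0$ and $1$, and let $r/\log m\to\infty$. The reflection $\bT=\frac2r\one\one^T-\I$ preserves $\mathcal C$. So the matrix $\V_0$ whose rows generate $\R_+^r\cap\bT\R_+^r$ is scattered, and $\V_0\bT\ge0$. With probability tending to one, every row of $\bU_0$ has more than $r/2$ ones, and then $\bU_0\bT$ is strictly positive. The factorization $\X=(\bU_0\bT)(\V_0\bT)^T$ gives $k_*(\X)=m-1$.

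\section{Conclusion and future directions}\label{sec:future}
We have located the number of Gaussian measurements at which one-sided compressed NMF becomes exact. For scattered weights and disjoint or sparse random components, it agrees to leading order with the number that would be needed if the weights were known. Above it, recovery is stable.

Several questions remain. The largest density up to which Theorem~\ref{thm:random} holds lies between $1/20$ and $1/2$, and we have not determined it. Theorem~\ref{thm:threshold} does not locate the transition when $r\log m$ is comparable to $k_*(\X)$ or larger. We have not optimized the dependence on $r$ in Theorem~\ref{thm:stable}. Finally, that theorem applies to any iterate with a small compressed residual. It would be valuable to know whether the multiplicative updates of \cite{CR} reach such iterates at the same threshold, or need a larger sketch.

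\end{document}
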